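\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,float}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title[]{On the largest deviation from normality of the sample mean after sampling with fixed and data-driven interim analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a sequential trial, the standardized mean of normal observations need not be normal. Berckmoes and Molenberghs exhibited a trial with two looks in which its distance to the normal law is $1/8$. We ask how large the total variation distance can be when only the number $m$ of looks is limited, and we find the exact answer. If the looks are scheduled in advance, it is $(m-1)m^{-m/(m-1)}$, whatever the schedule. The reason is that \v{S}id\'ak's inequality, applied to repeated looks, remains true when the interval is replaced by an arbitrary Borel set. If the time of each look may be chosen at the preceding one, the minimum of $m$ independent uniform variables in \v{S}id\'ak's bound must be replaced by their product. This yields sharp constants for the total variation distance and for every convex divergence, and one sequence of deterministic designs approaches them at all values of the mean simultaneously. For two looks and $k$ possible sample sizes the constant is $(1-1/k)^k$, which increases from $1/4$ to $1/e$.
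\end{abstract}

\maketitle

\section{Introduction}

Many experiments let the accumulating data decide how many observations are taken, and are then analysed as if that number had been fixed. The consequences for the ordinary sample mean were reviewed in \cite{MKA14}. Berckmoes and Molenberghs \cite{BM16} studied its law in a trial with $N(\mu,1)$ outcomes and sample size $n$ or $2n$. For their stopping rules they proved asymptotic normality in total variation, with one exception. If the trial stops when the first sum is positive, and $\mu=0$, then the Kolmogorov distance to the normal law is $1/8$ for every $n$. In \cite{BIM18} and \cite{BIM20}, bounds and convergence results in total variation were extended to several looks and more general rules.

Those bounds depend on the stopping rule, and so they do not tell us how bad the exceptional case is. Is $1/8$ the most that one interim analysis can do? What is the most that $m$ looks can do? These questions are the subject of this paper. The total variation distance involves all Borel sets, so we must find out by how much optional stopping can raise the probability $p$ of an \emph{arbitrary} event concerning the standardized mean.

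For half-lines and symmetric intervals, this is the classical topic of type I error inflation; see \cite{AMR69} and \cite{M09}. If the looks are scheduled in advance, the inequalities of Slepian \cite{S62} and \v{S}id\'ak \cite{S67} bound the error of the repeated one-sided or two-sided test by $1-(1-p)^m$. If there are two looks and the second sample size is chosen freely at the first, Proschan and Hunsberger \cite{PH95} found the worst error $p+e^{-z^2/2}/4$ for the one-sided test with critical value $z\geq0$. All these results use the shape of the rejection region.

For general sets, the probability that a Markov chain stays in a set has been studied outside statistics. The Blakley--Roy inequality \cite{BR65} treats a single symmetric kernel applied repeatedly, which here corresponds to a geometric schedule. It does not cover the schedule $n,2n,3n$. For varying kernels, upper bounds are given in \cite{MOR06}, together with reverse hypercontractive lower bounds whose exponents depend on the correlation; see also \cite{HHM18}. We are not aware of earlier work on the worst case in total variation for a sequential trial.

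We show that, for every fixed schedule, the worst case over all rules and all events of probability $p$ is exactly $1-(1-p)^m$. For data-driven schedules it is exactly the probability that a product of $m$ independent uniform variables is at most $p$. We also solve the intermediate problem in which one interim analysis chooses among $k$ sample sizes. It follows that the example of \cite{BM16} reaches half of the largest total variation distance possible for its schedule, although it is extremal for the Kolmogorov distance. Moreover, the largest distance can be approached at every $\mu$ at once.

The upper bound for fixed schedules rests on matrix scaling \cite{S64,MO68}. The other upper bounds combine Rota's martingale representation \cite{R62} with the maximal inequalities of \cite{BD63}, \cite{DP80} and \cite{HK83}. To show that they are sharp, we construct designs that read the sample mean at several numerical scales and imitate the extremal martingale of \cite{DG78}. We prove these tools in the form in which we use them.

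Section~\ref{sec:frame} describes the designs, and Section~\ref{sec:main} contains the results. Some values are discussed in Section~\ref{sec:num}, and consequences in Section~\ref{sec:disc}. The proofs are in Appendix~\ref{sec:proofs}.

\section{Formal framework}\label{sec:frame}

Let $X_1,X_2,\ldots$ be independent with law $N(\mu,1)$. To allow probabilistic rules, let $\xi$ be a random element independent of the data, and put $\mathcal F_k=\sigma(\xi,X_1,\ldots,X_k)$. We write
\[
K_k=\sum_{i=1}^kX_i,\qquad \widehat\mu_k=\frac{K_k}{k},\qquad Z_k=\sqrt k\,(\widehat\mu_k-\mu).
\]
Each $Z_k$ has the standard normal law, which we denote by $\gamma$.

A \emph{design with $m$ looks} consists of finite, integer-valued random variables
\[
n=\tau_1\leq\tau_2\leq\cdots\leq\tau_m=N,
\]
where $n\geq1$ is not random, such that
\begin{equation}\label{eq:design}
\{\tau_t=k,\ \tau_{t+1}=l\}\in\mathcal F_k\qquad(1\le t<m,\ k\leq l).
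\end{equation}
In words, at each look one decides how many further observations, possibly none, are taken before the next. The final analysis counts as a look. The design is \emph{deterministic} if it does not use $\xi$.

A \emph{stopping rule on the fixed schedule} $n_1<\cdots<n_m$ is an $(\mathcal F_k)$-stopping time $N$ with values in $\{n_1,\ldots,n_m\}$. It is a design with $m$ looks, with $\tau_t=\min(N,n_t)$. The rules of \cite{BM16} have the schedule $(n,2n)$. They stop at $n$ with probability $\Phi(\alpha+\beta K_n/n)$ or $1_{\{K_n>0\}}$, where $\Phi$ is the standard normal distribution function.

We study the law of $Z_N=\sqrt N(\widehat\mu_N-\mu)$.

\section{Statement of the main results}\label{sec:main}

The two distances used in \cite{BM16} are
\[
d_{TV}(\gamma,Z_N)=\sup_A\left|\PP[Z_N\in A]-\gamma(A)\right|,
\]
where $A$ runs over the Borel sets, and the Kolmogorov distance $K(\gamma,Z_N)$, where $A$ runs over the half-lines only. More information is carried by the function
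\[
H_N(p)=\sup\left\{\PP[Z_N\in A]:\gamma(A)\leq p\right\},\qquad 0<p<1.
\]
This is the largest true level of a test of nominal level $p$ based on $Z_N$. Since $A$ may be replaced by its complement,
\begin{equation}\label{eq:TVH}
d_{TV}(\gamma,Z_N)=\sup_{0<p<1}\left(H_N(p)-p\right).
\end{equation}
As $N$ takes countably many values, $Z_N$ has a density $\ell_N$ with respect to $\gamma$. All these objects depend on $\mu$, which we suppress in the notation. Throughout, $m\geq2$.

We begin with fixed schedules.

\begin{thm}\label{thm:fixed}
Fix $n_1<\cdots<n_m$ and $\mu\in\RR$. For every Borel set $B$,
\begin{equation}\label{eq:sidak}
\PP\left[Z_{n_1}\in B,\ldots,Z_{n_m}\in B\right]\geq\gamma(B)^m.
\end{equation}
Furthermore, for $0<p<1$,
\begin{equation}\label{eq:fixed}
\sup_NH_N(p)=1-(1-p)^m,\qquad \sup_Nd_{TV}(\gamma,Z_N)=\frac{m-1}{m^{m/(m-1)}}.
\end{equation}
The suprema run over all stopping rules on the schedule, or equivalently over the deterministic ones.

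On the schedule $(n,2n)$, the rule that stops at $n$ if and only if $\lfloor K_n\rfloor$ is even satisfies $d_{TV}(\gamma,Z_N)\to1/4$ as $n\to\infty$, uniformly in $\mu$.
\end{thm}

The following elementary fact explains the place of the constant $1/8$.

\begin{pro}\label{pro:eighth}
Every stopping rule on the schedule $(n,2n)$ satisfies $K(\gamma,Z_N)\leq1/8$. If the conditional probability of stopping, given $X_1,\ldots,X_n$, is a monotone function of $K_n$, then also $d_{TV}(\gamma,Z_N)\leq1/8$.
\end{pro}

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$. The first bound in \eqref{eq:fixed} equals $\PP[\min(U_1,\ldots,U_m)\leq p]$. For data-driven schedules its role is played by $F_m(x)=\PP[U_1\cdots U_m\leq x]$. Explicitly,
\[
F_m(p)=p\sum_{l=0}^{m-1}\frac{(\log(1/p))^l}{l!},\qquad 0<p\leq1.
\]

\begin{thm}\label{thm:flex}
Let $\lambda=((m-1)!)^{1/(m-1)}$, and let $\eta$ be exponential with mean $1$. Every design with $m$ looks satisfies, for every $\mu$, every $0<p<1$ and every continuous convex $\Psi:[0,\infty)\to\RR$,
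\begin{align}
H_N(p)&\leq F_m(p),\label{eq:flexH}\\
d_{TV}(\gamma,Z_N)&\leq e^{-\lambda}\sum_{l=1}^{m-1}\frac{\lambda^l}{l!},\label{eq:flexTV}\\
\int\Psi(\ell_N)\,d\gamma&\leq\EE\,\Psi\left(\frac{\eta^{m-1}}{(m-1)!}\right).\label{eq:flexcx}
\end{align}
These bounds are sharp simultaneously. There are deterministic designs with $m$ looks, first look at $n$ and final size $N_n\leq n+\sqrt n$, which do not depend on $\mu$, $p$ or $\Psi$ and have the following property. In each of \eqref{eq:flexH}--\eqref{eq:flexcx}, the infimum over $\mu\in\RR$ of the left-hand side converges to the right-hand side as $n\to\infty$.
\end{thm}

For $m=2$, the constant in \eqref{eq:flexTV} is $1/e$. The choice $\Psi(x)=x^2-1$ shows that the largest $\chi^2$-divergence after $m$ looks is $\binom{2m-2}{m-1}-1$.

Our last result connects the constants $1/4$ and $1/e$.

\begin{thm}\label{thm:menu}
Let $k\geq2$. Every design with two looks in which $N$ takes at most $k$ values satisfies, for every $\mu$ and $0<p<1$,
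\begin{equation}\label{eq:menu}
H_N(p)\leq p+(k-1)\,p\left(1-p^{1/(k-1)}\right),\qquad d_{TV}(\gamma,Z_N)\leq\left(1-\frac1k\right)^k.
\end{equation}
Each of these bounds is approached, uniformly in $\mu$, by a sequence of deterministic designs of this kind that do not depend on $\mu$.
\end{thm}

\section{Numerical illustration}\label{sec:num}

The tables in Appendix~\ref{sec:tables} evaluate the formulas above; no simulation is involved. They show that freedom in timing can matter more than the number of looks. Three data-driven looks allow a total variation distance of $0.587$, whereas five scheduled looks allow only $0.535$.

They also show the effect of the shape of the rejection region. With one freely chosen second sample size, the one-sided test of nominal level $0.05$ has true level at most $0.115$, by \cite{PH95}. Over all tests of nominal level $0.05$, the worst true level is $0.200$. It falls to $0.128$ if the protocol permits three sample sizes, and to $0.0975$ if it permits two.

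\section{Discussion}\label{sec:disc}

The results give corrections that require no knowledge of the stopping rule or of the form of the test. Suppose that $g(Z_k)$ is a valid $p$-value for fixed $k$, and put $P=g(Z_N)$. Then $1-(1-P)^m$ is a valid $p$-value after $m$ scheduled looks, and $F_m(P)$ is one after $m$ data-driven looks. Neither function can be replaced by a smaller continuous one. The function $F_m$ is familiar from Fisher's combination test, which is applied to the separate stages of an adaptive trial in \cite{BK94}. Here it is applied to the single $p$-value of the pooled data.

The proofs of \eqref{eq:sidak} and of the upper bounds in the three theorems do not use the dimension. They hold word for word for $N(\mu,I_d)$ outcomes and Borel sets in $\RR^d$, and so cover tests of several endpoints whose acceptance regions are neither convex nor monotone. The nesting of the samples cannot be dropped: for $\mu=0$, the nonnegatively correlated statistics $X_1$, $X_2$ and $(X_1+X_2)/\sqrt2$ never lie in $[1,1.1]$ together.

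In dimension one, our nearly extremal rules oscillate rapidly, and Proposition~\ref{pro:eighth} shows that monotone rules would not do for the schedule $(n,2n)$. With many endpoints, a standard test is nearly extremal. Let $B=[-c,c]^d$ have Gaussian measure $1-p$, and put $\varepsilon=2(1-\Phi(c))$. As $d\to\infty$, a given coordinate leaves $[-c,c]$ at two given looks with probability $o(\varepsilon)$. The left-hand side of \eqref{eq:sidak} is therefore $(1-m\varepsilon+o(\varepsilon))^d$, which tends to $(1-p)^m$.

The two distances of \cite{BM16} can behave very differently. For the designs of Theorem~\ref{thm:flex}, Kolmogorov's maximal inequality gives $Z_{N_n}-Z_n\to0$ in probability. Thus, at every $\mu$, the Kolmogorov distance tends to zero while the total variation distance tends to the largest possible value.

Two limitations should be noted. The sharpness in Theorems~\ref{thm:flex} and \ref{thm:menu} is asymptotic in $n$, and we have not determined the best rate of approach. The equalities \eqref{eq:fixed} hold for every finite schedule, but the rules that prove them are in general tuned to one value of $\mu$. For $m\geq3$, we do not know the largest distance that a rule on the schedule $n,2n,\ldots,mn$ can maintain at all $\mu$.

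\appendix

\section{Proofs of the main results}\label{sec:proofs}

We first establish six lemmas. For $0<\rho\leq1$ and bounded Borel $f$, put
\[
T_\rho f(y)=\EE f\left(\rho y+\sqrt{1-\rho^2}\,G\right),
\]
with $G$ standard normal. These operators are self-adjoint in $L^2(\gamma)$, preserve integrals with respect to $\gamma$, and satisfy $T_\rho T_{\rho'}=T_{\rho\rho'}$. By independence of the observations,
\begin{equation}\label{eq:markov}
\EE[f(Z_l)\mid\mathcal F_k]=T_{\sqrt{k/l}}\,f(Z_k)\qquad(k\leq l).
\end{equation}

The hypothesis of the first lemma is known in graph theory as local density; see \cite{BSW24}. The proof scales each matrix separately, as in \cite{S64,MO68}. It then applies Jensen's inequality in the manner of logarithmic proofs of Sidorenko-type inequalities \cite{LS11}.

\begin{lem}\label{lem:matrix}
Let $\nu$ be a strictly positive probability vector on a finite set. Let $\kappa_1,\ldots,\kappa_{m-1}$ be symmetric matrices with strictly positive entries such that, for all $t$ and all $f\geq0$,
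\[
Q_t(f):=\sum_{a,b}\kappa_t(a,b)f(a)f(b)\nu(a)\nu(b)\geq\Big(\sum_af(a)\nu(a)\Big)^2.
\]
Then
\begin{equation}\label{eq:path}
\sum_{a_1,\ldots,a_m}\ \prod_{t=1}^{m-1}\kappa_t(a_t,a_{t+1})\prod_{t=1}^m\nu(a_t)\geq1.
\end{equation}
\end{lem}

\begin{proof}
Minimize $Q_t$ over the strictly positive $f$ with $\sum_a\nu(a)\log f(a)=0$. A bound on $Q_t(f)$ bounds $f$ from above, and the constraint then bounds $f$ away from zero. Hence a minimizer $f_t$ exists. Lagrange's condition gives a number $c_t$ such that
\[
f_t(a)\sum_b\kappa_t(a,b)f_t(b)\nu(b)=c_t\qquad\text{for all }a.
\]
Averaging over $a$ with weights $\nu(a)$, and using the hypothesis and the inequality of arithmetic and geometric means, we get
\[
c_t=Q_t(f_t)\geq\Big(\sum_af_t(a)\nu(a)\Big)^2\geq1.
\]

The matrix $P_t(a,b)=f_t(a)\kappa_t(a,b)f_t(b)\nu(b)/c_t$ is stochastic and is reversible with respect to $\nu$. Let $\zeta_1,\ldots,\zeta_m$ be the Markov chain with initial law $\nu$ and transition matrices $P_1,\ldots,P_{m-1}$. The left-hand side of \eqref{eq:path} equals
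\[
\EE\prod_{t=1}^{m-1}\frac{c_t}{f_t(\zeta_t)f_t(\zeta_{t+1})}.
\]
Every $\zeta_s$ has law $\nu$, so $\EE\log f_t(\zeta_s)=0$ for all $s$ and $t$. By Jensen's inequality, the expectation is at least $\prod_tc_t\geq1$.
\end{proof}

\begin{lem}\label{lem:sidak}
Inequality \eqref{eq:sidak} holds.
\end{lem}

\begin{proof}
By inner regularity, we may assume that $B$ is compact and that $\gamma(B)>0$. Put $\nu=\gamma(\cdot\mid B)$ and $\rho_t=\sqrt{n_t/n_{t+1}}$. Let $k_t$ be the density of $(Z_{n_t},Z_{n_{t+1}})$ with respect to $\gamma\otimes\gamma$. It is symmetric, continuous and strictly positive. By \eqref{eq:markov},
\begin{equation}\label{eq:integral}
\PP\left[Z_{n_1}\in B,\ldots,Z_{n_m}\in B\right]=\gamma(B)^m\int\prod_{t=1}^{m-1}k_t(y_t,y_{t+1})\,d\nu^{\otimes m}(y).
\end{equation}
For bounded $f$,
\[
\iint k_t(y,y')f(y)f(y')\,d\gamma(y)\,d\gamma(y')=\int\left(T_{\sqrt{\rho_t}}f\right)^2d\gamma\geq\Big(\int f\,d\gamma\Big)^2.
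\]
Taking $f$ supported in $B$ and dividing by $\gamma(B)^2$ shows that the inequality between the outer terms also holds with $\nu$ in place of $\gamma$.

Partition $B$ into finitely many Borel cells of diameter at most $\varepsilon$, and discard those of measure zero. Let $\kappa_t(a,b)$ be the $\nu\otimes\nu$-average of $k_t$ over the product of the cells $a$ and $b$. The preceding inequality, for $f$ constant on cells, is the hypothesis of Lemma~\ref{lem:matrix}. So \eqref{eq:path} holds. As $\varepsilon\to0$, its left-hand side tends to the integral in \eqref{eq:integral}, because the $k_t$ are uniformly continuous on $B\times B$.
\end{proof}

The next lemma is the Gaussian case of Rota's representation \cite{R62}.

\begin{lem}\label{lem:rota}
Let $f:\RR\to[0,1]$ be Borel and let $0<\rho_0<\cdots<\rho_r\leq1$. Let $W$ be a standard Brownian motion, and put
\[
Y=W_1,\qquad M_i=\EE\left[f(Y)\mid W_s,\ s\leq\rho_i\right],\qquad S=\max_{0\le i\le r}M_i.
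\]
Then $\max_iT_{\rho_i}f(Y)\leq\EE[S\mid Y]$ almost surely.
\end{lem}

\begin{proof}
Put $Y_i=W_{\rho_i}/\sqrt{\rho_i}$. Then $M_i=T_{\sqrt{\rho_i}}f(Y_i)$, and $(Y_i,Y)$ is a standard bivariate normal pair with correlation $\sqrt{\rho_i}$. Hence
\[
\EE[S\mid Y]\geq\EE[M_i\mid Y]=T_{\sqrt{\rho_i}}T_{\sqrt{\rho_i}}f(Y)=T_{\rho_i}f(Y).\qedhere
\]
\end{proof}

For Borel $f:\RR\to[0,1]$ and $0<s\leq1$, define
\begin{align*}
\mathcal Mf&=\sup\left\{T_\rho f:0<\rho\leq1,\ \rho^2\in\mathbb Q\right\},\\
\Lambda_f(s)&=\sup\Big\{\int fg\,d\gamma:0\leq g\leq1,\ \int g\,d\gamma\leq s\Big\}.
\end{align*}
The following estimate transfers the inequality of Blackwell and Dubins \cite{BD63} to $\mathcal M$, in a form that can be iterated.

\begin{lem}\label{lem:hardy}
We have $\displaystyle\Lambda_{\mathcal Mf}(s)\leq\int_0^s\frac{\Lambda_f(u)}{u}\,du$.
\end{lem}

\begin{proof}
By monotone convergence, it suffices to treat the maximum over finitely many values $\rho_0<\cdots<\rho_r$. We use the notation of Lemma~\ref{lem:rota}. Let
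\[
S^*(u)=\max\{c:\PP[S\geq c]\geq u\},\qquad 0<u\leq1,
\]
be the decreasing rearrangement of $S$.

Fix $u$, and put $c=S^*(u)$ and $v=\PP[S\geq c]\geq u$. Doob's inequality, and the definition of $\Lambda_f$ with $g(Y)=\PP[S\geq c\mid Y]$, give
\[
cv\leq\EE\left[f(Y)1_{\{S\geq c\}}\right]\leq\Lambda_f(v).
\]
Replacing $g$ by $gu/v$ in the definition shows that $\Lambda_f(v)/v\leq\Lambda_f(u)/u$. Therefore $S^*(u)\leq\Lambda_f(u)/u$.

Now let $0\leq g\leq1$ and $\int g\,d\gamma\leq s$. By Lemma~\ref{lem:rota},
\begin{align*}
\int g\max_iT_{\rho_i}f\,d\gamma\leq\EE[g(Y)S]&\leq sS^*(s)+\EE\left(S-S^*(s)\right)_+\\
&=\int_0^sS^*(u)\,du.
\end{align*}
The two estimates together prove the lemma.
\end{proof}

For a bounded number of values of $\rho$, we use instead the martingale inequality of \cite{DP80} and \cite{HK83}, whose proof we include.

\begin{lem}\label{lem:finite}
Let $r\geq1$, $0<\rho_0<\cdots<\rho_r\leq1$ and $\gamma(A)=p>0$. Then
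\[
\int\max_iT_{\rho_i}1_A\,d\gamma\leq p+rp\left(1-p^{1/r}\right).
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:rota} with $f=1_A$, and put $S_i=\max(M_0,\ldots,M_i)$. Since $\rho_0<1$ and $p>0$, we have $0<M_0\leq S_i\leq1$. Moreover, $S_i-S_{i-1}=M_i(1-S_{i-1}/S_i)$. By the martingale property,
\[
\EE S=p+\EE\Big[M_r\sum_{i=1}^r\Big(1-\frac{S_{i-1}}{S_i}\Big)\Big].
\]
The product of the $r$ ratios is $M_0/S_r\geq M_0$. By the inequality of arithmetic and geometric means, the sum is at most $r(1-M_0^{1/r})$. The martingale property and Jensen's inequality now give
\[
\EE S\leq p+r\,\EE\left[M_0-M_0^{1+1/r}\right]\leq p+r\left(p-p^{1+1/r}\right).\qedhere
\]
\end{proof}

We now construct the designs that show sharpness. A short extension of the trial changes the fine digits of the sample mean and leaves its coarse digits intact. By choosing the length of the extension, one can therefore keep the digits that are satisfactory and redraw the others.

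Fix $J\geq1$ and $0<\theta<1$. For large $n$, put $L=\lfloor\log n\rfloor$ and
\[
\omega_j=nL^{1-2(J-j)},\qquad\delta_j=L^{4(J-j)}\qquad(1\leq j\leq J),\qquad\delta_{J+1}=0.
\]
These numbers are chosen so that
\begin{equation}\label{eq:scales}
\omega_j\sqrt{\delta_i}/n=L^{1+2(j-i)}\qquad(1\le i,j\le J).
\end{equation}
Identify the torus $\mathbb T^J$ with $[0,1)^J$, and define $D:\RR\to\mathbb T^J$ by
\[
D(x)=(\omega_1x,\ldots,\omega_Jx)\bmod1.
\]
For $u\in\mathbb T^J$, let $I(u)$ be the first index $i$ with $u_i\geq\theta$, and let $I(u)=J+1$ if there is none. The design is
\begin{equation}\label{eq:construction}
\tau_1=n,\qquad\tau_{t+1}=\tau_t+\delta_{I_t},\qquad\text{where }I_t=I\left(D(\widehat\mu_{\tau_t})\right).
\end{equation}
It is deterministic, does not depend on $\mu$, and satisfies $N-n\leq mL^{4J}$. For $1\leq h\leq J$, put
\[
A_h=\left\{z\in\RR:I\left(D(\mu+z/\sqrt n)\right)>h\right\}.
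\]

\begin{lem}\label{lem:digits}
For the design \eqref{eq:construction}, as $n\to\infty$ and uniformly in $\mu$,
\[
\gamma(A_h)\to\theta^h,\qquad\PP[Z_N\in A_h]\to\theta^h\sum_{l=0}^{m-1}\binom{h+l-1}{l}(1-\theta)^l.
\]
\end{lem}

\begin{proof}
We let $\mu$ depend on $n$ in an arbitrary way, which gives the uniformity. We take $n$ so large that $N\leq2n$.

We first describe the limit. Let $V_1$ be uniform on $\mathbb T^J$. Obtain $V_{t+1}$ from $V_t$ by keeping the coordinates with index less than $I(V_t)$, and replacing the others by new independent uniform variables. Each coordinate of $V_t$ equals one of finitely many uniform variables, so its law has no atoms. Hence the boundary in $\mathbb T^J$ of each set $\{I>j\}$ has probability zero under the law of $V_t$.

At each step, read the newly drawn coordinates from left to right, stopping at the first that is at least $\theta$. Unread coordinates are replaced at the next step. The readings are therefore independent Bernoulli trials with success probability $\theta$. The event $\{I(V_m)>h\}$ occurs if and only if the $h$-th success precedes the $m$-th failure. Thus
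\begin{equation}\label{eq:negbin}
\PP[I(V_m)>h]=\theta^h\sum_{l=0}^{m-1}\binom{h+l-1}{l}(1-\theta)^l.
\end{equation}

Put $D_t=D(\widehat\mu_{\tau_t})$. We prove by induction on $t$ that $D_t$ converges in law to $V_t$, by considering Fourier coefficients. Fix $q\in\mathbb Z^J\setminus\{0\}$, let $j$ be the last index with $q_j\neq0$, and put $e_q(u)=\exp(2\pi\mathrm i\,q\cdot u)$. Since $\omega_{i+1}/\omega_i=L^2$, we have for large $n$
\begin{equation}\label{eq:freq}
\omega_j/2\leq|q\cdot\omega|\leq\|q\|_1\,\omega_j.
\end{equation}
The variable $(q\cdot\omega)\widehat\mu_n$ is normal with variance at least $\omega_1^2/(4n)$, which tends to infinity. So $\EE e_q(D_1)\to0$, and the case $t=1$ follows.

For the induction step, note that there is a standard normal $G_t$, independent of $\mathcal F_{\tau_t}$, with
\begin{equation}\label{eq:step}
\widehat\mu_{\tau_{t+1}}-\widehat\mu_{\tau_t}=\frac{\sqrt{\delta_{I_t}}}{\tau_{t+1}}\,G_t-\frac{\delta_{I_t}}{\tau_{t+1}\sqrt{\tau_t}}\,Z_{\tau_t}.
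\end{equation}
Also $|Z_{\tau_{t+1}}|\leq|Z_{\tau_t}|+|G_t|$, so $\EE|Z_{\tau_t}|\leq m$ for all $t$.

On $\{I_t\leq j\}$, the conditional law of $(q\cdot\omega)\widehat\mu_{\tau_{t+1}}$ given $\mathcal F_{\tau_t}$ is normal. By \eqref{eq:scales}, \eqref{eq:freq} and \eqref{eq:step}, its standard deviation is at least $L/4$. On this event, therefore,
\[
\left|\EE\left[e_q(D_{t+1})\mid\mathcal F_{\tau_t}\right]\right|\leq e^{-\pi^2L^2/8}.
\]
On $\{I_t>j\}$, the same three relations give
\[
\left|e_q(D_{t+1})-e_q(D_t)\right|\leq2\pi\|q\|_1\left(\frac{|G_t|}{L}+\frac{L^{4J}|Z_{\tau_t}|}{\sqrt n}\right),
\]
and the expectation of the right-hand side tends to zero. Consequently,
\[
\EE e_q(D_{t+1})=\EE\left[e_q(D_t)1_{\{I(D_t)>j\}}\right]+o(1)\longrightarrow\EE\left[e_q(V_t)1_{\{I(V_t)>j\}}\right],
\]
by the induction hypothesis and the remark on boundaries. This limit equals $\EE e_q(V_{t+1})$. Indeed, on $\{I(V_t)>j\}$ the first $j$ coordinates are kept, and otherwise the $j$-th is replaced by an independent uniform variable. This completes the induction.

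It follows that $\gamma(A_h)=\PP[I(D_1)>h]\to\theta^h$. Finally, for every $j$,
\[
\omega_j\left|\mu+\frac{Z_N}{\sqrt n}-\widehat\mu_N\right|\leq nL\,|Z_N|\,\frac{N-n}{n^{3/2}}\leq\frac{mL^{4J+1}|Z_N|}{\sqrt n},
\]
which tends to zero in probability. So $D(\mu+Z_N/\sqrt n)$ also converges in law to $V_m$, and $\PP[Z_N\in A_h]$ tends to \eqref{eq:negbin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Inequality \eqref{eq:sidak} is Lemma~\ref{lem:sidak}. Applied to the complement of a set $A$ with $\gamma(A)\leq p$, it gives
\[
\PP[Z_N\in A]\leq\PP[Z_{n_t}\in A\text{ for some }t]\leq1-(1-p)^m.
\]

Conversely, let $0<\theta<1$ and
\[
A=\{z:(az+b)\bmod1\in[0,\theta)\}.
\]
Stop at the first $n_t$ with $Z_{n_t}\in A$, and at $n_m$ if there is none. Then $Z_N\in A$ if and only if $Z_{n_t}\in A$ for some $t$. The vector $(Z_{n_1},\ldots,Z_{n_m})$ is normal and nondegenerate. Hence, as $a\to\infty$, every nontrivial Fourier coefficient of $(aZ_{n_t}+b)_t\bmod1$ tends to zero, uniformly in $b$. Therefore
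\begin{equation}\label{eq:equi}
\gamma(A)\to\theta,\qquad\PP[Z_N\in A]\to1-(1-\theta)^m,
\end{equation}
uniformly in $b$. Letting $\theta\uparrow p$ proves the first equality in \eqref{eq:fixed}. The second follows from \eqref{eq:TVH}, since $x-x^m$ is largest on $[0,1]$ at $x=m^{-1/(m-1)}$.

On the schedule $(n,2n)$, the law of $(Z_n,Z_{2n})$ does not depend on $n$ or $\mu$. The parity rule is the case $\theta=1/2$, $a=\sqrt n/2$, $b=n\mu/2$. So \eqref{eq:equi} gives $\PP[Z_N\in A]-\gamma(A)\to1/4$ uniformly in $\mu$, which matches the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:eighth}]
The variables $R_\pm=(Z_n\pm Z_{2n})/2$ are independent, centered and normal. For every $x$, therefore,
\begin{equation}\label{eq:half}
\PP[Z_n>x>Z_{2n}]=\PP\left[|R_+-x|<R_-\right]\leq\PP\left[|R_+|<R_-\right]=\frac18.
\end{equation}
The last value is $\PP[Z_n>0>Z_{2n}]=\arccos(1/\sqrt2)/(2\pi)$. The pair $(Z_n,Z_{2n})$ is exchangeable, so $\PP[Z_n\in A,\ Z_{2n}\notin A]\leq1/8$ for every half-line $A$. The first claim now follows from the identity
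\[
\PP[Z_N\in A]-\gamma(A)=\EE\left[1_{\{N=n\}}\left(1_A(Z_n)-1_A(Z_{2n})\right)\right].
\]

Suppose next that the stopping probability is $\psi(Z_n)$, with $\psi$ monotone, and let $A$ be any Borel set. By exchangeability, the right-hand side of the identity equals $\EE[1_A(Z_n)(\psi(Z_n)-\psi(Z_{2n}))]$. This is at most
\[
\EE\left(\psi(Z_n)-\psi(Z_{2n})\right)_+=\int_0^1\PP\left[\psi(Z_n)>u\geq\psi(Z_{2n})\right]du\leq\frac18,
\]
because each set $\{\psi>u\}$ is a half-line, empty, or all of $\RR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flex}]
We first prove the upper bounds. Let $f:\RR\to[0,1]$ be Borel. By \eqref{eq:design} and \eqref{eq:markov},
\begin{equation}\label{eq:onestep}
\EE f(Z_{\tau_{t+1}})=\sum_{k\leq l}\EE\left[1_{\{\tau_t=k,\,\tau_{t+1}=l\}}T_{\sqrt{k/l}}\,f(Z_k)\right]\leq\EE\,\mathcal Mf(Z_{\tau_t}).
\end{equation}
Let $\gamma(A)\leq p$, and put $f_t=\mathcal M^{t-1}1_A$. Iterating \eqref{eq:onestep} gives $\PP[Z_N\in A]\leq\int f_m\,d\gamma=\Lambda_{f_m}(1)$. We claim that
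\[
\Lambda_{f_t}(s)\leq sF_t(p/s)\qquad(0<s\leq1).
\]
For $t=1$, the right-hand side is $\min(s,p)$, and the claim is clear. If it holds for $t$, then Lemma~\ref{lem:hardy} gives
\[
\Lambda_{f_{t+1}}(s)\leq\int_0^sF_t(p/u)\,du=s\,\EE F_t\left(\frac{p}{sU_{t+1}}\right)=sF_{t+1}(p/s).
\]
The case $t=m$, $s=1$ is \eqref{eq:flexH}.

The derivative $F_m'(p)=(\log(1/p))^{m-1}/(m-1)!$ is decreasing and equals $1$ at $p=e^{-\lambda}$. So \eqref{eq:flexTV} follows from \eqref{eq:TVH}.

Put $R=\eta^{m-1}/(m-1)!$, which has the law of $F_m'(U_1)$. For $c>0$,
\begin{equation}\label{eq:stoploss}
\int(\ell_N-c)_+\,d\gamma=\sup_p\left(H_N(p)-cp\right)\leq\sup_p\left(F_m(p)-cp\right)=\EE(R-c)_+.
\end{equation}
Both $\ell_N$ and $R$ have mean $1$, so the comparison also holds for $(c-x)_+=(x-c)_++c-x$. Every continuous convex $\Psi$ is the sum of an affine function and
\begin{equation}\label{eq:rep}
\int_{(0,1)}(c-x)_+\,\Psi''(dc)+\int_{[1,\infty)}(x-c)_+\,\Psi''(dc),
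\end{equation}
where $\Psi''$ is a nonnegative measure. Tonelli's theorem now gives \eqref{eq:flexcx}.

We turn to sharpness. For each $J\geq2$, take $\theta=1-J^{-1/2}$ in \eqref{eq:construction}. Let $\varepsilon(n,J)$ be the supremum, over $\mu$ and $h\leq J$, of the errors in the two limits of Lemma~\ref{lem:digits}. For fixed $J$ it tends to zero. We can therefore let $J=J_n$ tend to infinity so slowly that $\varepsilon(n,J_n)\to0$ and $mL^{4J_n}\leq\sqrt n$ for all large $n$. This defines $N_n$ for large $n$; for the remaining $n$, put $N_n=n$.

Let $0<p'<p$ and $h=\lceil\sqrt{J_n}\log(1/p')\rceil$, which is eventually at most $J_n$. Then $\theta^h\to p'$ and, for each $l$,
\[
\binom{h+l-1}{l}(1-\theta)^l\to\frac{(\log(1/p'))^l}{l!}.
\]
Hence $\gamma(A_h)\to p'$ and $\PP[Z_{N_n}\in A_h]\to F_m(p')$, uniformly in $\mu$. Letting $p'\uparrow p$ shows that
\[
\inf_\mu H_{N_n}(p)\to F_m(p)\qquad\text{for every }0<p<1.
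\]
The case $p=e^{-\lambda}$ gives the claim for \eqref{eq:flexTV}. It also follows that, for each $c>0$, the left-hand side of \eqref{eq:stoploss} tends to the right-hand side along any sequence of means $\mu_n$. By \eqref{eq:rep} and Fatou's lemma, $\liminf_n\int\Psi(\ell_{N_n})\,d\gamma\geq\EE\Psi(R)$ along any such sequence. This is the claim for \eqref{eq:flexcx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:menu}]
Put $r=k-1$. Choose integers $l_0>\cdots>l_r\geq n$ that include all values of $N$, and put $\rho_i=\sqrt{n/l_i}$. As in \eqref{eq:onestep},
\[
\PP[Z_N\in A]\leq\int\max_iT_{\rho_i}1_A\,d\gamma.
\]
A set with $\gamma(A)\leq p$ can be enlarged to have measure $p$, so Lemma~\ref{lem:finite} gives the first bound in \eqref{eq:menu}. With $p=\theta^r$, this bound exceeds $p$ by $r\theta^r(1-\theta)$. The excess is largest at $\theta=1-1/k$, where it equals $(1-1/k)^k$. This gives the second bound.

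Conversely, take $m=2$ and $J=r$ in \eqref{eq:construction}. Then $N$ takes only the $k$ values $n,n+\delta_1,\ldots,n+\delta_r$. By Lemma~\ref{lem:digits},
\[
\gamma(A_r)\to\theta^r,\qquad\PP[Z_N\in A_r]\to\theta^r+r\theta^r(1-\theta),
\]
uniformly in $\mu$. Letting $\theta^r\uparrow p$ shows that the first bound is sharp. Taking $\theta=1-1/k$ shows that the second is sharp.
\end{proof}

\section{Tables of the sharp constants}\label{sec:tables}

\begin{table}[H]
\caption{Suprema of $d_{TV}(\gamma,Z_N)$ and $H_N(0.05)$ for $m$ looks, from Theorems~\ref{thm:fixed} and \ref{thm:flex}.}
\begin{center}
\begin{tabular}{|c||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{fixed schedule}&\multicolumn{2}{c|}{data-driven schedule}\\
$m$&$d_{TV}$&$H_N(0.05)$&$d_{TV}$&$H_N(0.05)$\\
\hline
2&0.250&0.098&0.368&0.200\\
3&0.385&0.143&0.587&0.424\\
4&0.472&0.185&0.726&0.648\\
5&0.535&0.226&0.817&0.816\\
\hline
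\end{tabular}
\end{center}
\end{table}

\begin{table}[H]
\caption{The same suprema for two looks and $k$ possible sample sizes, from Theorems~\ref{thm:menu} and \ref{thm:flex}.}
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$k$&2&3&4&5&$\infty$\\
\hline
$d_{TV}$&0.250&0.296&0.316&0.328&0.368\\
$H_N(0.05)$&0.098&0.128&0.145&0.155&0.200\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
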